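# The Lifetime of Local Structure in Evolving Graph Simplicial Complexes: A Nucleation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group interactions in a dynamic graph are often predicted from the neighborhood of an existing group. In the model of Kaul and Imaizumi, a $d$-simplex absorbs a vertex within distance $k$, and its neighborhood is summarized by the face-vector of a $k$-ball. However, arriving simplices bring new edges, so the balls grow until each covers the whole graph. We ask how long this takes on a bounded-degree graph with $n$ vertices, when every candidate simplex arrives at unit rate. For $d=k=1$, we prove that the time is asymptotic to $\sqrt{\kappa/\log n}$ on every graph whose volume growth exponent $D$ exceeds $3/2$. The constant $\kappa$ does not depend on the graph. Until just before this time, almost all face-vectors keep their initial values. The exponent $3/2$ is critical: for $1<D\le 3/2$, the time is $(\log n)^{1-D+o(1)}$. For all other $(d,k)$ and $D\ge2$, it is $(\log n)^{-1+o(1)}$.

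## 1. Introduction

Social and collaboration networks grow largely through introductions, in which a group recruits somebody who is already close to one of its members. Kaul and Imaizumi (2021) built a prediction model on this mechanism. They represent the network by a *graph simplicial complex* (GSC) that only gains simplices. A $d$-simplex is extended by a vertex of its $k$-ball with a probability that depends on local features, among them the face-vector of that ball.

Their analysis concerns a single prediction step and the limit of infinitely many snapshots. It leaves open what the model does in between. Since a GSC is closed under taking faces, an arrival can create edges, which enlarge the balls and create further candidates. In the end every ball is the whole vertex set, and all simplices have the same face-vector. This leads to our question: *for how long does the model stay local?*

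A typical simplex has boundedly many candidates, so one might expect a time of order one at unit rate. On most large graphs of interest the time tends to zero, and a rare event determines it.

**Our Approach:** We study the end of locality with two techniques: (i) a *variational problem* for the cheapest way to create a small dense nucleus, and (ii) a *growth analysis* of how that nucleus absorbs the graph. The first is blind to the geometry of the graph. The second sees only its volume growth.

Our results have the following features.

- For triangle prediction with $1$-balls, the lifetime has a sharp threshold with a universal constant.
- This universality holds above volume growth exponent $3/2$ and fails below it.
- Larger simplices or larger balls change the exponent of the lifetime from $1/2$ to $1$.

**Examples of initial graphs:** Grids of dimension at least two, expanders, complete binary trees and Sierpiński gasket graphs ($D=\log_23\approx1.585$) all have the same asymptotic lifetime. Vicsek trees ($D=\log_35\approx1.465$) live longer by a power of $\log n$. On paths, the lifetime does not tend to zero.

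### 1.1 Related Studies

**Triadic closure:** For $d=k=1$, a missing edge appears at a rate equal to the number of common neighbors of its ends. Ahmadian and Haddadan (2020) bound short-term degree growth under this rule. Di Giovacchino, Higham and Zygalakis (2021) combine it with spontaneous births and deaths to study bistability. The closest completion result is by Haeupler, Pandurangan, Peleg, Rajaraman and Sun (2012). Each vertex there introduces one pair of neighbors per round, and completion takes between $\Omega(n\log n)$ and $O(n\log^2n)$ rounds. That cap on activity removes the feedback studied here. Korándi, Peled and Sudakov (2016) determine when a star propagates through a fixed random set of triples.

**Gelation and nucleation:** Gelation times that vanish with the system size are known in mean-field coagulation (Rezakhanlou, 2013), and were predicted for degree-driven networks by Ben-Naim and Krapivsky (2012). Our reduction to a cluster of intermediate size follows Aizenman and Lebowitz (1988). Our constant plays the role of Holroyd's (2003) constant in bootstrap percolation.

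**Large deviations of dynamic graphs:** Braunsteins, den Hollander and Mandjes (2020) obtain path large deviations for dense graphs with independent edges. Our nucleus has interacting edges, rates that vanish initially, and no prescribed vertex scale. We borrow the relative entropy method of Dupuis and Ellis (1997), and low-rank coverings from Augeri (2020) and Cook and Dembo (2020).

## 2. Preliminary: Graph Simplicial Complex

We use the terminology of Kaul and Imaizumi (2021).

**Definition 1 (GSC, ball and face-vector).** A GSC $\mathcal G$ on a finite set $V$ is a family of non-empty subsets of $V$ that is closed under taking non-empty subsets. Its members with $d+1$ elements are *$d$-simplices*, and its $1$-simplices form a graph $G$. The *$k$-ball* of a simplex consists of the vertices within distance $k$ of it in $G$. The *face-vector* of the simplex lists the number of simplices of each dimension inside that ball.

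We consider initial complexes $\mathcal G_0$ with $|V|=n\to\infty$. "With high probability" is abbreviated to w.h.p.

**Assumption 1.** The graph $G_0$ is connected, and its degrees are at most a fixed $\Delta\ge2$.

**Definition 2 (Volume growth).** Let $B(v,r)$ be the ball of radius $r$ around $v$ in $G_0$. The growth is *at least $D$* if $|B(v,r)|\ge c_-r^D$ for all $v$ and $1\le r\le\operatorname{diam}G_0$. It is *at most $D$* if $|B(v,r)|\le c_+r^D$ for all $v$ and $r\ge1$. The constants $c_\pm>0$ do not depend on $n$.

## 3. Iterating the Prediction Model

### 3.1 Growth Process and Lifetime

Fix $d,k\ge1$. A *candidate* is a set $\sigma\cup\{v\}$, where $\sigma$ is a $d$-simplex and $v\notin\sigma$ lies in its $k$-ball. Every $(d+2)$-subset of $V$ carries an independent Poisson clock of rate one. If the clock rings while the set is a candidate, the set is inserted with all its faces. This defines complexes $\mathcal G_t$, with graphs $G_t$ and adjacency matrices $A_t$.

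**Definition 3 (Lifetime).** $T_{d,k}$ is the first time at which $G_t$ is complete.

The process is monotone in the initial complex and in the rings. The process *confined* to $U\subset V$ starts from the subcomplex spanned by $U$ and uses only the clocks inside $U$.

**Remark 1 (Discrete time).** In the original model, a candidate arrives in the next snapshot with probability $g(\text{feature})$. We take these arrivals to be conditionally independent. Reading our clocks only at multiples of $-\log(1-p)$ then gives that model with $g\equiv p$. By monotonicity, our lower bounds hold on this time scale for every function $g\le p$. Our upper bounds hold for $g\equiv p\le n^{-2d-5}$, since then w.h.p. no two rings before time one fall in the same step.

### 3.2 Growth Plans and Their Cost

Take a finite set of *types* with masses $\mu_a>0$. A *kernel* is a symmetric function $X(a,b)$ of two types, and it acts as an operator on $L^2(\mu)$. Products and inequalities of kernels are entrywise. Table 1 lists the remaining notation.

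**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\int X$ | $\sum_{a,b}\mu_a\mu_bX(a,b)$ |
| $\iint X$ | the time integral of $\int X_s$ |
| $(X*Y)(a,b)$ | $\sum_c\mu_cX(a,c)Y(c,b)$ |
| $\Vert X\Vert,\ \Vert X\Vert_4,\ \Vert X\Vert_2$ | the $\ell^\infty$, $\ell^4$, $\ell^2$ norms of the eigenvalues (also used for matrices) |
| $\psi(x,y)$ | $x\log(x/y)-x+y$ if $x>y$, and $0$ otherwise |

**Definition 4 (Plan).** A *plan* of duration $h$ is an absolutely continuous, non-decreasing family of kernels $(W_s)_{0\le s\le h}$ with $W_0=0$ and $W_h\le1$. Its *cost* is
$$I(W)=\frac12\iint\psi\big(\dot W,\ (1-W)(W*W)\big).$$

In words, $W_s$ records edge densities between types, $(1-W)(W*W)$ is their natural speed, and a plan pays for exceeding that speed. We define
$$\kappa=\sup_{\lambda>0}\ \inf\big\{I(W):\ W\text{ has duration }1,\ \|W_1\|\ge\lambda\big\},\tag{1}$$
where the infimum also ranges over the types and their masses.

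**Proposition 1.** $1/4\le\kappa\le27$.

## 4. Theoretical Property of the Lifetime

We give three results: (i) a sharp threshold, (ii) a critical dimension, and (iii) the exponent for higher orders. Assumption 1 is in force in all three theorems. Proofs are deferred to the appendices.

### 4.1 Sharp Threshold

Let $d=k=1$. We first identify $\kappa$ as the cost of a nucleus.

**Proposition 2 (Cost of a nucleus).**

(i) For every $0<c<\kappa$ there are $K,\gamma_0>0$ such that, for all small $t$ and every initial graph with at most $\gamma_0t^{-2}$ vertices and degrees at most $\Delta$,
$$\Pr(\|A_t\|\ge K/t)\le e^{-c/t^2}.$$

(ii) Let $t\to0$, $\ell t\to\infty$ and $\ell t^2\log(1/t)\to0$. A path with $\ell$ vertices becomes complete by time $t$ with probability $e^{-(\kappa+o(1))/t^2}$.

There are about $n$ locations for a nucleus, which suggests the time $t_n=\sqrt{\kappa/\log n}$. Our main result confirms this.

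**Theorem 1 (Sharp threshold).** Let $d=k=1$ and $0<\varepsilon<1$.

(i) At time $(1-\varepsilon)t_n$, the maximum degree is $o_P(\log n)$. All but $o_P(n)$ edges of $G_0$ still have their initial ball and face-vector.

(ii) If the volume growth is at least $D$ for some $D>3/2$, then
$$\sqrt{\log n}\;T_{1,1}\ \overset{p}{\longrightarrow}\ \sqrt\kappa .$$

Thus, within a window of length $o(t_n)$, the face-vectors pass from being almost all unchanged to being all identical.

### 4.2 Critical Dimension

On thinner graphs, the spreading of a nucleus takes longer than its creation.

**Theorem 2 (Critical dimension).** If the volume growth is at most $D\ge1$, there is $c>0$ such that w.h.p.
$$T_{1,1}\ge c(\log n)^{1-D}.$$
If it is at least $D\in(1,3/2]$, there is $C$ such that w.h.p.
$$T_{1,1}\le C(\log n)^{1-D}(\log\log n)^2.$$

Together, Theorems 1 and 2 give $T_{1,1}=(\log n)^{-\min(D-1,\,1/2)+o_P(1)}$ for growth exactly $D>1$.

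### 4.3 Higher-order Simplices

**Theorem 3 (Higher orders).** Let $(d,k)\ne(1,1)$. Suppose that every vertex lies in a $d$-simplex of $\mathcal G_0$ and that the volume growth is at least $2$. Then there are $c,C>0$ such that w.h.p.
$$\frac{c}{\log n}\le T_{d,k}\le\frac{C(\log\log n)^4}{\log n}.$$

The exponent changes because a single vertex of degree about $1/t$ is now a nucleus. For $d=k=1$, about $1/t^2$ edges are needed.

## 5. Conclusion

We determined how long the simplex prediction model keeps its neighborhoods local, with a sharp constant for triangles and $1$-balls. We do not have a closed form for $\kappa$. The powers of $\log\log n$ in Theorems 2 and 3, and a matching upper bound at $D=1$, remain open.

## Appendix A. Proof for Growth Plans

We have $\psi(x,y)=\sup_{z\ge0}\{zx-(e^z-1)y\}$. Hence $\psi$ is convex, homogeneous, subadditive, increasing in $x$ and decreasing in $y$. Elementary calculus gives
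$$\psi(x,y)\ge\frac{(x-y)_+^2}{2x},\qquad x\Big(\log\frac xy-1\Big)\le\psi(x,y)\le x\log_+\frac xy,\qquad\psi(x,y')\le\psi(x,y)+x\log_+\frac y{y'}.\tag{2}$$

The three norms are monotone on non-negative kernels. They satisfy
$$\|X\|\le\|X\|_4\le\|X\|_2,\qquad\|X\|_4^2\le\|X\|\,\|X\|_2,\qquad\|X*X-Y*Y\|_2\le(\|X\|_4+\|Y\|_4)\|X-Y\|_4.$$

A plan of duration $h$ is *rescaled* to duration one by taking $W_{hs}$ with masses $h\mu$. This multiplies the cost by $h^2$ and the norms by $h$.

### A.1 Bounds on the constant

**Lemma 1.** A plan of duration one satisfies $\|W_s\|_2\le2\sqrt{I(W)}+\int_0^s\|W_u\|\,\|W_u\|_2\,du$. In particular, $\|W_1\|_2\le2\sqrt{I(W)}\,e^{\|W_1\|}$.

*Proof of Lemma 1.* Put $R=(1-W)(W*W)$ and $H=\int_0^1(\dot W-R)_+ds$. By (2), Cauchy–Schwarz and $W_1\le1$, we have $H^2\le2\int_0^1\psi(\dot W,R)\,ds$ entrywise. So $\|H\|_2^2\le4I(W)$. Now use $W_s\le H+\int_0^sW_u*W_u\,du$ and Gronwall's inequality. ∎

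*Proof of Proposition 1.* If $x=2\sqrt{I(W)}<1$, Lemma 1 and comparison with $\dot y=y^2$ give $\|W_1\|\le x/(1-x)$. Hence $\kappa\ge1/4$.

For the upper bound, fix $\lambda$ and take two types with masses $1/M$ and $M$, where $M=1000\lambda$. Set $W_s(1,1)=0$, $W_s(1,2)=w(s)=\min(3s,1)$ and $W_s(2,2)=y(s)/M$. Here $y(0)=0$ and $\dot y=0.999(w^2+y^2)$, and $y$ is frozen on reaching $\lambda$. We may assume $\lambda\ge1$, so this happens after time $1/3$. It happens before time $1/3+\pi/1.998<1.91$, and then $\|W\|\ge\lambda$.

The entry $(2,2)$ costs nothing. For $s\le1/3$ we have $y\ge0.999w^3/9$ and $(W*W)(1,2)=wy$. Therefore
$$I(W)\le\int_0^1\Big(\log\frac{27}{0.999\,w^4(1-w)}-1+\frac{w^4(1-w)}{27}\Big)dw<7.31.$$
Rescaling gives a cost of at most $1.91^2\cdot7.31<27$. ∎

### A.2 From a large eigenvalue to a dense set

**Lemma 2.** A plan ending with operator norm at least $\lambda$ can be prolonged, at no cost and by a time at most $64/\lambda$, so that the following holds. There is a set $N$ of types with mass at least $\lambda/8$ such that the final kernel has average at least $2^{-11}$ on $N\times N$.

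*Proof of Lemma 2.* Let $W$ be the current kernel, $\nu=\|W\|$, and $x\ge0$ a unit eigenvector for $\nu$. Put $U(a,b)=W(a,b)\mathbf 1\{0<x_a\le x_b\}$. The eigenvalue equation gives $\sum_b\mu_bU(a,b)\le\nu$, and symmetry of $W$ gives $\langle x,Ux\rangle\ge\nu/2$. Thus the kernel $P(a,b)=\langle U(a,\cdot),U(b,\cdot)\rangle/\nu$ satisfies
$$0\le P\le1,\qquad P\le W*W/\nu,\qquad\|P\|\ge\nu/4.$$
The prolongation $1-(1-W)e^{-sW*W}$, with the entrywise exponential, is free. At $s=32/\nu$ it is at least $\frac12\min(1,32P)$.

If $\|P\mathbf 1\{P\le1/32\}\|\ge\nu/8$, the new norm is at least $2\nu$, and we repeat. The norm cannot exceed the total mass. So at some step $\|P\mathbf 1\{P>1/32\}\|\ge\nu/8$, and the total time including that step is at most $64/\lambda$.

The norm of a non-negative kernel is at most its largest row sum. So for some $a$, the set $N=\{b:P(a,b)>1/32\}$ has mass at least $\nu/8$. Let $f$ be the $\mu$-average of $U(b,\cdot)$ over $b\in N$. Then $\langle f,U(a,\cdot)\rangle\ge\nu/32$ and $\langle U(a,\cdot),U(a,\cdot)\rangle\le\nu$, so $\langle f,f\rangle\ge2^{-10}\nu$. This says that $P$ has average at least $2^{-10}$ on $N\times N$. The final kernel is at least $P/2$. ∎

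### A.3 Stability of the cost

The cost is singular where the natural speed is small. We first build a cheap lower bound on that speed.

**Lemma 3.** Let $0\le Z\le1$ be a kernel with $\int Z\le M$, where $M\ge1$, and let $0<\alpha\le1/2$. There are a symmetric set $\mathcal R$ of pairs and a plan $\Gamma$ of duration $\alpha$ such that
$$\|Z\mathbf 1_{\mathcal R^c}\|\le CM\alpha^{1/4},\qquad I(\Gamma)\le CM^2\alpha\log(1/\alpha),\qquad\Gamma_\alpha*\Gamma_\alpha\ge\alpha^8/12\ \text{ on }\mathcal R.$$
Here $C$ is an absolute constant.

*Proof of Lemma 3.* For $i\in\mathbb Z$, let $S_i$ be the set of types whose row sum in $Z$ lies in $[2^i,2^{i+1})$, and let $m_i$ be its mass. Then $\sum_i2^im_i\le M$. Let $\mathcal R$ be the union of the blocks $S_i\times S_j$ with $2^{i+j}\ge\alpha$ and $m_im_j\ge\alpha$. We have $\int\mathbf 1_{\mathcal R}\le M^2/\alpha$.

The $(i,j)$ block of $Z$ has operator norm at most $2^{1+(i+j)/2}$, by its row and column sums. The norm is also at most $\sqrt{m_im_j}\le M2^{-(i+j)/2}$. Outside $\mathcal R$, it is therefore at most
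$$\min\big(2\sqrt\alpha,\ 2M2^{-|i+j|/2}\big)\le2M\alpha^{1/4}2^{-|i+j|/4}.$$
Blocks with the same $i+j$ use disjoint rows and disjoint columns. Summing over $i+j$ proves the first claim.

Let $J$ be the set of $j$ such that $S_i\times S_j$ is a block of $\mathcal R$ for some $i$ with $m_i\le m_j$. For $j\in J$ we have $m_j\ge\sqrt\alpha$. Put $y(s)=\alpha^3s^3/12$ and
$$\Gamma_s=\alpha s\,\mathbf 1_{\mathcal R}+y(s)\sum_{j\in J}m_j^{-1}\mathbf 1_{S_j\times S_j}.$$
Then $\Gamma_s\le1/2$, and $\Gamma_s*\Gamma_s\ge\alpha s\,y(s)$ on $\mathcal R$. This gives the third claim.

On $S_j\times S_j$ with $j\in J$, we have $\Gamma_s*\Gamma_s\ge(\alpha s)^2\alpha/m_j=4\dot y/m_j$. So half of the natural speed covers the second term of $\Gamma$. By subadditivity and (2),
$$I(\Gamma)\le\frac{M^2}{\alpha}\int_0^\alpha\alpha\log\frac{48}{\alpha^3s^4}\,ds.\qquad∎$$

The next lemma removes a small error in the natural speed. Its tolerance $\delta$ does not depend on the types or their masses.

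**Lemma 4 (Stability).** For all $c,K,\varepsilon>0$ there is $\delta>0$ with the following property. Let $W$ be a plan of duration one with $\|W_1\|_4\le K$. Let $(R_s)$ be measurable kernels with $0\le R_s\le P$, where $\|P\|_2\le K^2$. Suppose that
$$\frac12\iint\psi(\dot W,R)\le c,\qquad\iint\big(R-(1-W)(W*W)\big)_+^2\le\delta.$$
Then some plan of duration $1+\varepsilon$ and cost at most $c+\varepsilon$ ends with $\|\cdot\|_4$-norm at least $\|W_1\|_4-\varepsilon$.

*Proof of Lemma 4.* Constants $C$ depend only on $c$ and $K$. Let $\mathcal S=\{\dot W>e^2R\}$, a set of triples $(s,a,b)$. By (2),
$$\iint_{\mathcal S}\dot W\le2c,\qquad\iint_{\mathcal S}\dot W\log(\dot W/R)\le4c.$$

**Choosing a cutoff:** Define
$$\omega(\theta)=\frac1\theta\iint_{\mathcal S\cap\{\dot W\le\theta\}}\dot W^2+\iint_{\mathcal S\cap\{R^2/\dot W\le\theta<\dot W\}}\dot W.$$
Fubini's theorem gives
$$\int_0^\infty\omega(\theta)\frac{d\theta}\theta=\iint_{\mathcal S}\dot W\Big(1+2\log\frac{\dot W}R\Big)\le10c.$$
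The function $1/(\theta\log(1/\theta))$ is not integrable at $0$. So for each small $\eta$ there is $\theta_0=\theta_0(c,\eta)>0$ such that some $\theta\in[\theta_0,\eta]$ has
$$\omega(\theta)\log(1/\theta)\le\eta.\tag{3}$$
Take $\delta=\theta_0^2$, fix such a $\theta$, and write $\omega=\omega(\theta)$.

**Constructing the plan:** Apply Lemma 3 to $Z=\int_0^1\dot W\mathbf 1_{\mathcal S}\,ds$ with $\alpha=\theta^8$. Put $\mathcal R'=\mathcal R\cap\{P\le1/\theta\}$. Since $\|Z\|_2^2\le2c$ and $\int\mathbf 1\{P>1/\theta\}\le K^4\theta^2$, we get $\|Z\mathbf 1_{\mathcal R'^c}\|_4\le C\theta$.

Let $\mathcal K$ be the part of $\mathcal S$ where $\dot W>\theta$ and $(a,b)\in\mathcal R'$. Define $Y$ by $Y_0=0$ and
$$\dot Y=(1-\theta)\dot W\cdot\begin{cases}1&\text{on }\mathcal K,\\0&\text{on }\mathcal S\setminus\mathcal K,\\1-\Xi/R&\text{off }\mathcal S,\end{cases}\qquad\text{where }\Xi=\big(R-(1-W)(Y*Y)\big)_+.$$
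Where $R=0$ we have $\dot W=0$ almost everywhere, and we set $\dot Y=0$. The right side is locally Lipschitz in $Y$, because $\dot W\le e^2R$ off $\mathcal S$. The solution satisfies $0\le Y\le(1-\theta)W$.

The new plan first runs $\Gamma$, then runs $1-(1-\Gamma_\alpha)(1-Y_s)$, and then stays constant.

**Bounding the loss:** Let $X=W-Y$. We have
$$0\le\dot X\le\theta\dot W+\dot W\mathbf 1_{\mathcal S\setminus\mathcal K}+e^2\Xi,\qquad\|\Xi_s\|_2\le\big\|\big(R_s-(1-W_s)(W_s*W_s)\big)_+\big\|_2+2K\|X_s\|_4.$$
The time integral of $\dot W\mathbf 1_{\mathcal S\setminus\mathcal K}$ has $\|\cdot\|_4$-norm at most $C\theta+\sqrt{\theta\omega}$. Gronwall's inequality yields
$$\sup_s\|X_s\|_4^2+\iint\Xi^2\le C\theta(\theta+\omega).\tag{4}$$
The final kernel is at least $Y_1$, so its norm is as required when $\eta$ is small.

**Bounding the cost:** By homogeneity, the second stage costs at most $\frac12\iint\psi(\dot Y,R')$, where $R'=(1-Y)\max(\Gamma_\alpha*\Gamma_\alpha,\,Y*Y)$. Note that $R'\ge R-\Xi$. Off $\mathcal S$, homogeneity gives $\psi(\dot Y,R')\le\psi(\dot W,R)$.

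On $\mathcal K$, the excess over $\psi(\dot W,R)$ is at most $\dot W\log_+(R/R')$, by (2). Fix $0<\beta\le1/2$. Where $\Xi\le\beta R$, the excess is at most $2\beta\dot W$.

On the rest of $\mathcal K$, we use $R\le1/\theta$ and $R'\ge\theta\alpha^8/12$, so the excess is at most $C\dot W\log(1/\theta)$. At each such point, either $R^2/\dot W\le\theta<\dot W$, or $\dot W<R^2/\theta\le\Xi^2/(\beta^2\theta)$. By (4), the integral of $\dot W$ over these points is at most $C\beta^{-2}(\theta+\omega)$.

The total cost is therefore at most
$$c+I(\Gamma)+C\beta+C\beta^{-2}(\theta+\omega)\log(1/\theta).$$
Choose $\beta$ small, then choose $\eta$ small and use (3). ∎

## Appendix B. Proof for the Lower Bound

Here $d=k=1$. A pair $e=uv$ is born at rate $R_e=(1-A_{uv})(A^2)_{uv}$, where powers of matrices are ordinary matrix powers.

We use Girsanov's formula for point processes (Brémaud, 1981, Chapter VI). Condition the process on $[0,t]$, possibly stopped, on an event $\mathcal E$ of positive probability, and write $\tilde{\mathbb E}$ for the conditional expectation. The births then have predictable intensities $r_e$, and
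$$-\log\Pr(\mathcal E)=\tilde{\mathbb E}\sum_e\int_0^t\Big(r_e\log\frac{r_e}{R_e}-r_e+R_e\Big)ds\ \ge\ \tilde{\mathbb E}\sum_e\int_0^t\psi(r_e,R_e)\,ds.\tag{5}$$
For $z>e$, call a birth *$z$-forced* if $r_e>zR_e$ at its time. By (2) and (5), the expected number of $z$-forced births is at most $-\log\Pr(\mathcal E)/(\log z-1)$.

**Lemma 5 (Vertices are expensive).** Fix $K,L>0$. For all small $t$, the following holds for every initial graph with $m$ vertices and degrees at most $\Delta$. The probability that $\|A_t\|\le K/t$ and at least $m/(\Delta+1)$ vertices gain an edge by time $t$ is at most $e^{-Lm}$.

*Proof of Lemma 5.* Suppose that the probability is larger, and condition on the event. Call a vertex *clean* until it is an end of a $z$-forced birth. In expectation, at most $\epsilon_zm$ vertices cease to be clean, where $\epsilon_z=2L/(\log z-1)$.

Let $\chi_s$ be the indicator vector of the clean vertices and $y_s=A_s\chi_s$. A forced birth increases no entry of $y$. So the drift of $|y|^2$ is at most
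$$z\sum_{u,v}(A^2)_{uv}\chi_v(2y_u+1)=z\langle2y+\mathbf 1,Ay\rangle\le\frac{3zK}t(|y|^2+m).$$
Hence $\tilde{\mathbb E}|y_s|^2\le e^{3zK}(\Delta^2+1)m$. The expected total degree that clean vertices gain through unforced births is at most $z\int_0^t\tilde{\mathbb E}\langle\mathbf 1,A_sy_s\rangle ds\le C_zm$, where $C_z$ depends only on $z,K,\Delta$.

Call a vertex *heavy* if its final degree exceeds $\Delta+M$. The expected number of heavy vertices is at most $(\epsilon_z+C_z/M)m$.

Consider a vertex that gains an edge, stays clean, and has no heavy initial neighbor. Its first new edge is unforced, and is born while all its neighbors have degree at most $\Delta+M$. At a given vertex, such a birth has intensity at most $z\Delta(\Delta+M)$. Consequently
$$\frac1{\Delta+1}\le\epsilon_z+\Delta\Big(\epsilon_z+\frac{C_z}M\Big)+tz\Delta(\Delta+M).$$
This is false if we take $z$ large, then $M$ large, and then $t$ small. ∎

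*Proof of Proposition 2(i).* Choose $0<\varepsilon<1/2$ with $c'=(1+\varepsilon)^2(c+2\varepsilon)<\kappa$. By (1) and Lemma 1, there is $K$ such that
$$\text{every plan of duration one and cost at most }c'\text{ has }\|W_1\|_4<K-1.\tag{6}$$
If the claim fails for this $K$, there are graphs with $m$ vertices and times $t\to0$ such that $mt^2\to0$ and $\Pr(\|A_t\|\ge K/t)>e^{-c/t^2}$.

Stop the process when $\|A\|_4\ge K/t$, so that always $\|A\|_4\le\Lambda:=(K+1)/t$. Let $\mathcal E$ be the event that it stops by time $t$. Then $\Pr(\mathcal E)>e^{-c/t^2}$.

**Removing the noise:** Condition on $\mathcal E$. Write $A=M+N$, where $N$ is the compensated matrix of births that are not $e^2$-forced. The matrix $M$ is the sum of $A_0$, the forced births and the compensator. There are at most $c/t^2$ forced births in expectation, and the compensator has $\|\cdot\|_2$-norm at most $e^2t\Lambda^2$. So $\sup_s\|M_s\|_2\le C/t$ with probability at least $3/4$.

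Let $X$ be the adjacency matrix of a single edge $uv$. Cauchy–Schwarz gives $\operatorname{tr}(NX)^2\le\operatorname{tr}N^2X^2$ and $2\operatorname{tr}NX^3\le\operatorname{tr}N^2X^2+\operatorname{tr}X^4$. Hence
$$\operatorname{tr}(N+X)^4-\operatorname{tr}N^4-4\operatorname{tr}N^3X\le8\big((N^2)_{uu}+(N^2)_{vv}\big)+6.$$
Unforced births have intensity at most $e^2(A^2)_{uv}$, and $|A^2\mathbf 1|\le\Lambda^2\sqrt m$. So $f(s)=\tilde{\mathbb E}\operatorname{tr}N_s^4$ satisfies
$$f'\le8e^2\Lambda^2\sqrt{mf}+3e^2\Lambda^2m\le f/t+Cm/t^3.$$
Thus $f(s)\le Cm/t^2=o(t^{-4})$ for $s\le t$.

**Fixing a profile:** From now on, regard vertices as types of mass $t$, and measure time in units of $t$. Norms are multiplied by $t$, and the birth rate is at most $(1-A)(A*A)$. Fix $\eta>0$ and an integer $J$.

Let a kernel have $\|\cdot\|_2$-norm at most $C$. Deleting its eigenvalues of modulus below $\eta^2/C$ changes it by at most $\eta$ in $\|\cdot\|_4$, and leaves bounded rank. Kernels of bounded rank and bounded norm have an $\eta$-net of size $e^{O(m)}$. Also, w.h.p. $\|N_{j/J}\|_4\le\eta$ for all $j\le J$.

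So there is an event $\mathcal E'\subset\mathcal E$ on which each $A_{j/J}$ lies in a deterministic $\|\cdot\|_4$-ball of radius $3\eta$, and
$$\Pr(\mathcal E')\ge\tfrac12e^{-O(m)}\Pr(\mathcal E)\ge e^{-(c+o(1))/t^2}.$$

**Extracting a plan:** Now let $\tilde{\mathbb E}$ denote conditioning on $\mathcal E'$. Let $W_s=\tilde{\mathbb E}A_s-A_0$, and let $\bar R_s$ be the $\tilde{\mathbb E}$-mean of the original birth rate. Then $W$ is a plan, and (5) and Jensen's inequality give $\frac12\iint\psi(\dot W,\bar R)\le c+o(1)$. Moreover $\bar R_s\le P:=\tilde{\mathbb E}(A_1*A_1)$ and $\|P\|_2\le(K+1)^2$.

Balls are convex and $\|A_0\|_4\to0$, so $\|A_{j/J}-W_{j/J}\|_4\le7\eta$ on $\mathcal E'$. Write $W^{(j)}=W_{j/J}*W_{j/J}$. For $(j-1)/J<s\le j/J$, monotonicity gives
$$\bar R_s\le(1-W_s)(W_s*W_s)+\tilde{\mathbb E}\big|A_{j/J}*A_{j/J}-W^{(j)}\big|+\big(W^{(j)}-W^{(j-1)}\big).$$
The middle term has $\|\cdot\|_2$-norm at most $14(K+1)\eta$. The last terms are non-negative, so their squared norms sum to at most $\|W^{(J)}\|_2^2\le(K+1)^4$.

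For small $\eta$ and large $J$, Lemma 4 therefore applies with parameters $(c+\varepsilon,K+1,\varepsilon)$. Since $\|W_1\|_4\ge K-7\eta$, the resulting plan contradicts (6) after rescaling. ∎

*Proof of Theorem 1(i).* Start with singleton *clusters*. Whenever a triangle creates an edge, merge the clusters of its three vertices. By induction, each cluster $U$ is connected in $G_0$, and its new edges also appear in the process confined to $U$. If $|U|>1$, each vertex of $U$ has gained an edge or has a $G_0$-neighbor in $U$ that has.

Let $t=(1-\varepsilon)t_n$. Choose $c<\kappa$ with $e^{-c/t^2}=n^{-1-\xi}$ for some $\xi>0$. Take $K,\gamma_0$ from Proposition 2(i), and let $m_0=\gamma t^{-2}$ with $3\gamma\le\gamma_0$. For fixed $L$ and $1<|U|\le3m_0$, apply Proposition 2(i) and Lemma 5 to the confined process. They give
$$\Pr(U\text{ is a cluster at some time }s\le t)\le n^{-1-\xi}+e^{-L|U|}.\tag{7}$$

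A vertex lies in at most $(e\Delta)^m$ connected sets of size $m$. If a cluster ever exceeds size $m_0$, the first one to do so has size at most $3m_0$. For small $\gamma$ and then large $L$, a union bound with (7) excludes this w.h.p. So all degrees are at most $m_0+\Delta$, where $\gamma$ is arbitrarily small.

Summing (7) over the sets that contain a given vertex shows that it gains an edge with probability at most $o(1)+\sum_{m\ge1}(e^{1-L}\Delta)^m$. As $L$ is arbitrary, this probability tends to zero uniformly. A given triangle of $G_0$ is inserted with probability at most $t$. Since initial balls have bounded size, Markov's inequality finishes the proof. ∎

## Appendix C. Proof for the Upper Bound

Again $d=k=1$. We say that an event *costs* $x$ if its conditional probability, given the past, is at least $e^{-x}$. We use two facts.

**(F1)** Suppose that $j$ missing edges each have at least $q$ common neighbors. All of them appear within time $s$ with probability at least $(1-e^{-qs})^j$, since they use disjoint sets of clocks.

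**(F2)** A chain moving from $i$ to $i+1$ at rate $i(q-i)$ goes from $1$ to $q$ within time $s$ with probability at least $(1-e^{-qs/4})^q$. Indeed, the rate is at least $\frac q2\min(i,q-i)$. So each half of the journey is dominated by the maximum of at most $q/2$ independent exponential variables of rate $q/2$.

**Lemma 6 (Extending a clique).** Let $Q$ be a clique of size $q$, and let $N$ be a disjoint set of size $j$ with $Q\cup N$ connected. Let $0<s\le1$. With probability at least
$$(s/2j)^j\,(1-e^{-qs/4})^{qj},$$
all pairs between $Q$ and $N$ are edges after time $2s$. With a further factor $(1-e^{-qs})^{j^2}$, the set $Q\cup N$ is a clique after time $3s$. The factor $(s/2j)^j$ can be omitted if each vertex of $N$ has a neighbor in $Q$.

*Proof of Lemma 6.* Order $N$ so that each vertex is adjacent to $Q$ or to an earlier vertex. In successive intervals of length $s/j$, each vertex acquires a neighbor in $Q$ with probability at least $1-e^{-s/j}\ge s/2j$. Next, a vertex with $i$ neighbors in $Q$ gains another at rate $i(q-i)$ through triples with two vertices in $Q$. These chains are independent, so (F2) applies to each. Finally apply (F1) inside $N$. ∎

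**Lemma 7 (Following a plan).** Fix $\varepsilon>0$ and a plan $W$ of duration $h$ and finite cost. Start from a path with $\ell$ vertices, where $t\to0$ and $\ell t\to\infty$. There are disjoint vertex sets $V_a$ of size $\lfloor\mu_a/t\rfloor$ for which the following event costs $(I(W)+\varepsilon)t^{-2}$. At time $(h+\varepsilon)t$, the edge density on each $V_a\times V_b$ is at least $W_h(a,b)-\varepsilon$.

*Proof of Lemma 7.* Fix a small $w>0$. Build a clique $Q$ on the first $q=\lceil w/t\rceil$ vertices by Lemma 6, doubling its size at every step but the last. At size $y/t$, take $s=t\sqrt y$. Let the sets $V_a$ partition the next vertices of the path, and join them completely to $Q$ with $s=t\sqrt w$. Summing over the steps, the time is $O(t\sqrt w)$ and the cost is $(O(w\log(1/w))+o(1))t^{-2}$.

Now restart time and measure it in units of $t$. On $\bigcup_aV_a$, our process dominates the one that starts empty and creates a pair at rate $w+t\cdot(\text{its number of common neighbors})$. Realize the latter by giving each pair a unit Poisson process in time and height. The pair is born at its first point lying below its current rate.

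Put $\rho_s=W_s*W_s$. Let $H_s$ be the graph of pairs that have had a point below $\rho$, evaluated at their types, by time $s$. Its edges are independent. Let $\mathcal A$ be the event that $H_h$ has the required densities and that, for all $s\le h$, every pair has at least $(\rho_s-w)/t$ common neighbors in $H_s$. On $\mathcal A$, induction over the births shows that the process contains $H_s$.

Change the hazard rates of $H$ from $\rho$ to $\rho'=\max(\rho,\dot W/(1-W))$. Each pair is then present at time $s$ with probability at least $W_s$. By Hoeffding's inequality on a fine fixed time grid, $\mathcal A$ has new probability $1-o(1)$. The relative entropy of the change is at most
$$\frac1{2t^2}\iint(1-W)\psi(\rho',\rho)=\frac{I(W)}{t^2}.$$
The entropy inequality gives $-\log\Pr(\mathcal A)\le(I(W)t^{-2}+\log2)/(1-o(1))$. Take $w$ small. ∎

*Proof of Proposition 2(ii).* The complete graph has norm $\ell-1\gg1/t$, so part (i) gives the upper bound.

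For the lower bound, fix $\varepsilon>0$ and a large $\lambda$. Take a plan of duration one, cost at most $\kappa+\varepsilon$ and final norm at least $\lambda$. Apply Lemmas 2 and 7. At cost $(\kappa+2\varepsilon)t^{-2}$ and by time $(1+\varepsilon+64/\lambda)t$, we obtain a set of $m=x/t$ vertices, with $x\ge\lambda/9$, that spans average degree at least $c_0m$. Here $c_0=2^{-12}$.

We extract a clique by dependent random choice (Fox and Sudakov, 2011), working inside this set. Call an ordered pair *bad* if it has fewer than $c_0^2m/20$ common neighbors. Let the neighborhood of a uniform vertex have $X$ vertices and $Y$ bad pairs. Then $\mathbb E(X^2-10Y)\ge c_0^2m^2/2$. So some neighborhood has $X\ge c_0m/2$ and $Y\le X^2/10$.

At least $X/2$ of its vertices have at most $X/5$ bad partners in it. Use (F1) to join all pairs that are not bad. Any two of those vertices then have at least $X/2$ common neighbors, and a second use of (F1) makes them a clique. With $s=t/\sqrt x$, these two steps cost $Cx^2e^{-c_1\sqrt x}t^{-2}$, for absolute constants $C,c_1>0$.

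Finally, double this clique by Lemma 6 until it covers the path, taking $s=t/\sqrt y$ at size $y/t$. The time and the cost are at most
$$3t\sum_yy^{-1/2}\qquad\text{and}\qquad O(\ell\log(1/t))+Ct^{-2}\sum_yy^2e^{-\sqrt y/4},$$
where $y$ starts at $c_0x/4$ or more and doubles. Let $t\to0$, then $\lambda\to\infty$ and $\varepsilon\to0$. Rescaling $t$ by a factor close to one gives the claim. ∎

*Proof of Theorem 1(ii) and of the upper bound in Theorem 2.* Suppose that the growth is at least $D>1$. We may assume $D<2$. Let $\ell=\lfloor\log n/(\log\log n)^2\rfloor$.

Balls of radius $2\ell$ have $n^{o(1)}$ vertices. So there are $n^{1-o(1)}$ disjoint balls of radius $\ell$, each containing a geodesic with $\ell$ vertices that starts at its center. The processes confined to these geodesics are independent. By Proposition 2(ii), each is complete at time $(1+\varepsilon)t_n$ with probability $n^{-(1+\varepsilon)^{-2}+o(1)}$. So w.h.p. one of them is a clique $Q_0$.

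Let $Q_r$ be the $r$-neighborhood of $Q_0$ in $G_0$, and $q_r=|Q_r|$. Apply Lemma 6, without its first factor and with $s=20\log q_r/q_r$. It turns the clique $Q_r$ into the clique $Q_{r+1}$, except with probability $O(q_r^{-3})$. The $q_r$ increase strictly from $\ell$ to $n$, so w.h.p. all steps succeed.

The geodesic contains at least $\max(1,\ell/3r)$ centers of disjoint balls of radius $r$. Hence
$$q_r\ge\tfrac13c_-\,r^{D-1}\max(r,\ell)\qquad(1\le r\le\operatorname{diam}G_0).\tag{8}$$
It follows that $\sum_r\log q_r/q_r\le C\ell^{1-D}\log\ell$. Thus w.h.p.
$$T_{1,1}\le(1+\varepsilon)t_n+C(\log n)^{1-D}(\log\log n)^{2D-1}.$$
For $D>3/2$, the last term is $o(t_n)$, and Theorem 1(i) gives the matching lower bound. For $D\le3/2$, this is the bound in Theorem 2. ∎

## Appendix D. Proof for the Critical Dimension

*Proof of the lower bound in Theorem 2.* Let $G'$ join the pairs at distance at most two in $G_0$, and put $\varrho(x,y)=1+\operatorname{dist}_{G'}(x,y)$. At most $bh^D$ vertices $y$ have $\varrho(x,y)\le h$, where $b=2^Dc_+$. Put $r=2\log n$ and $M=br^D$.

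**A dominating coalescent:** Start with all edges of $G'$ closed. Let $C_x$ be the open component of $x$, and $w(x)=\min(|C_x|,M)$. Open each edge $uv$ at rate $\Delta(w(u)+w(v))$. Built from Poisson points in time and height, this process is increasing in the points.

Suppose that all new edges of $G_s$ lie inside components. Consider a path $u,x,v$ in $G_s$ whose ends lie in different components. At most one of its edges is new. If $ux$ is new, assign the path to the edge $xv$ of $G'$, and symmetrically if $xv$ is new. If neither is new, assign it to $uv$.

An edge $uv$ receives at most $|C_u|+|C_v|+\Delta\le\Delta(|C_u|+|C_v|)$ paths. So we can couple the two processes to keep new edges inside components, as long as all components have size at most $M$.

**Two estimates:** Put $\phi_j(x)=\sum_{y\in C_x}e^{\varrho(x,y)}\varrho(x,y)^j$. Uniformly in $j\ge0$,
$$w(x)\phi_j(x)\le Cr^{D-1}\phi_{j+1}(x).\tag{9}$$
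To see this, let $h=\max_{y\in C_x}\varrho(x,y)$, so that $w(x)\le br^{D-1}h$. In $h\phi_j(x)$, the terms with $\varrho\ge h/2$ contribute at most $2\phi_{j+1}(x)$. The others contribute at most $bh^De^{h/2}h^{j+1}\le C\phi_{j+1}(x)$.

Next, for $v\notin U$,
$$\mathbb E[\phi_j(v)\mid C_x=U]\le\mathbb E\phi_j(v).\tag{10}$$
Indeed, fix the points on the edges that meet $U$, and run separate coalescents on $U$ and on its complement. The event $C_x=U$ says that the first connects $U$, and that no boundary edge has a point below the rate computed from these two processes. This event is decreasing in the remaining points. On it, $\phi_j(v)$ equals its value in the second process. That value is increasing in the remaining points, and never exceeds the value in the full coalescent. So (10) follows from the Harris inequality for Poisson processes: an increasing and a decreasing functional are non-positively correlated.

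**A differential inequality:** Let $m_j(s)=\max_x\mathbb E\phi_j(x)$ at time $s$. When an edge $uv$ opens with $u\in C_x$ and $v\notin C_x$, every $y\in C_v$ has $\varrho(x,y)\le\varrho(x,u)+\varrho(v,y)$. With (9) and (10), this gives, for almost every $s$,
$$m_j'\le Cr^{D-1}\sum_{i=0}^j\binom ji\big(m_{i+1}m_{j-i}+m_im_{j-i+1}\big).$$
The series $\Phi(s,z)=\sum_jm_j(s)z^j/j!$ can be differentiated termwise, since the graph is finite. For $z\ge0$ it satisfies
$$\partial_s\Phi\le L\,\Phi\,\partial_z\Phi,\qquad\Phi(0,z)=e^{1+z},\qquad L=2Cr^{D-1}.$$
Along the line $z=1-8Ls$, the value of $\Phi$ starts at $e^2<8$ and cannot increase while it is at most $8$. Hence $m_0(1/(8L))\le8$.

So at time $1/(8L)$, the probability that some component contains a pair with $\varrho>r$ is at most $8ne^{-r}\to0$. Otherwise all components have size at most $M$, the coupling holds, and all degrees are at most $M+\Delta<n-1$. ∎

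## Appendix E. Proof for Higher-order Simplices

Call a set *full* if all its $(d+1)$-subsets are simplices. A *hub* of $Q$ is a vertex of $Q$ that is adjacent to all the others and lies in a $d$-simplex inside $Q$.

**Lemma 8.** Let $(d,k)\ne(1,1)$. A set $Q$ of large size $q$ with a hub becomes full within time $C\log q/q$, except with probability $q^{-4}$.

*Proof of Lemma 8.* Let $\rho$ be a $d$-element face of a $d$-simplex in $Q$, and suppose that $Q$ lies in the $k$-ball of $\rho$. If $i$ vertices of $Q$ extend $\rho$ to a $d$-simplex, their number increases at rate at least $i(q-d-i)$. By (F2) and a union bound, in one *round* of length $C\log q/q$, all such faces acquire all their extensions, except with probability $q^{-5}$. Thus each round allows one vertex of a $d$-simplex to be exchanged for any other vertex, provided the retained face qualifies.

If $k\ge2$, every face qualifies, and $d+1$ rounds suffice. If $k=1$, the faces containing the hub qualify, so $d$ rounds create all $d$-simplices through the hub. Since $d\ge2$ in this case, $Q$ is then a clique. Now every face qualifies, and $d+1$ more rounds suffice. ∎

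*Proof of Theorem 3.* **Upper bound:** Take $\ell$ and the $n^{1-o(1)}$ disjoint balls from Appendix C. In each ball, let $Q_0$ consist of the geodesic $v_1,\dots,v_\ell$ and a $d$-simplex through $v_1$.

Suppose that a $d$-simplex inside $Q_0$ contains $v_1$ and $v_i$. Within time $\ell^{-2}$, one containing $v_1$ and $v_{i+1}$ is present with probability at least $1/(2\ell^2)$. So in the confined process, $v_1$ is a hub at time $1/\ell$ with probability at least $(2\ell^2)^{-\ell}=n^{-o(1)}$. By independence, w.h.p. this happens in some ball. Lemma 8 then makes $Q_0$ full.

Define $Q_r$ and $q_r$ as before, and suppose that $Q_r$ is full. For each $v\in Q_{r+1}\setminus Q_r$, the set $Q_r\cup\{v\}$ has a hub. Once all these sets are full, $Q_{r+1}$ has a hub. By Lemma 8, each layer takes time $C\log q_r/q_r$, except with probability $O(q_r^{-3})$. By (8) with $D=2$, the total time is $O(\ell^{-1}\log^2\ell)$, as claimed.

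**Lower bound:** When $\sigma\cup\{v\}$ is inserted, merge the clusters of its vertices and of the vertices on a shortest path from $v$ to $\sigma$. At most $h=d+k+1$ clusters merge. As in Appendix B, every cluster is connected in $G_0$, and its simplices also appear in the process confined to it.

If $T_{d,k}\le t$, some cluster exceeds size $\log n$ by time $t$. The first one to do so has size $m\le h\log n$, and its confined process makes at least $m/h$ insertions. During its first $m$ insertions, that process has $O(m)$ $d$-simplices, and hence total rate $O(m^2)$. The Poisson tail bound gives
$$\Pr(T_{d,k}\le t)\le n\sum_{\log n<m\le h\log n}(e\Delta)^m(Cmt)^{m/h}.$$
This tends to zero for $t=c/\log n$ with $c$ small. ∎
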